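\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{as}{Assumption}
\newtheorem{df}{Definition}
\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Asynchronous Zeroth-Order Distributed Optimization\\ at the Optimal Rate with One Query per Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that minimize a common smooth nonconvex black-box cost. Agent $i$ controls $n_i$ coordinates and is activated with probability $p_i$ at each time step. It then receives one value of the cost and may change its own coordinates. There are no messages between agents and there is no common clock. For blocks of size $\bar n$, Shen, Zhang, Nivison, Bell and Zavlanos obtained an expected squared gradient norm of $O(\bar n^3T^{-1/3})$ after $T$ steps. We give a method whose last iterate attains $O(\kappa L_1\Delta/T)$, where $\kappa=\max_i n_i/p_i$, $L_1$ is the smoothness constant and $\Delta$ bounds the initial gap. The hidden constant is absolute, so there is no further dependence on $N$, not even a logarithmic one. The cost need not be Lipschitz. A reduction to a lower bound of Xia and Yuan shows that the resulting complexity is optimal in high dimension, even for agents that can communicate. The method uses the value of the cost itself to coordinate the agents.
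\end{abstract}

\section{INTRODUCTION}

In model-free control, resource allocation and distributed learning, several agents often influence one performance index that they can measure but cannot differentiate. Each agent sets only its own variables. If the agents also act at unrelated times and cannot exchange messages, an agent that sees the index change does not know how much of the change it caused.

We study this difficulty in the model of Shen et al.~\cite{shen}. At each time step one random agent evaluates a smooth nonconvex cost $f$ once, after perturbing its own block of the decision vector, and may then update that block. A centralized method in dimension $n$ could use the two-point estimator
\begin{equation}\label{eq:two}
\frac{f(x_k+\mu u_k)-f(x_k)}{\mu}\,u_k,
\end{equation}
with a Gaussian direction $u_k$, and reach $\E\norm{\nabla f}^2=O(n/T)$~\cite{nesterov}. An asynchronous agent cannot do so, because other agents may move between its two evaluations. Building on the residual feedback of~\cite{zhang}, Shen et al.\ use
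\begin{equation}\label{eq:res}
\frac{f(x_k+\mu u_k)-f(x_{k-M}+\mu u_{k-M})}{\mu}\,u_k,
\end{equation}
where $k-M$ is the agent's previous activation. The intervening moves act as noise in~\eqref{eq:res}. For a Lipschitz and smooth cost, exact values and blocks of size $\bar n$, their Theorem~1 gives $\E\norm{\nabla f(\tilde x)}^2=O(\bar n^3T^{-1/3})$ at a uniformly random iterate $\tilde x$. We know of no better published guarantee in this model.

In this paper we prove the last-iterate bound
\begin{equation}\label{eq:rate}
\E\norm{\nabla f(x_T)}^2\le \frac{C\kappa L_1\Delta}{T},\qquad \kappa:=\max_i\frac{n_i}{p_i},
\end{equation}
with an absolute constant $C$. For equal blocks and fixed probabilities, the time needed to reach gradient norm $\epsilon$ falls from $O(\bar n^9\epsilon^{-6})$ to $O(\bar n\epsilon^{-2})$. If $p_i$ is proportional to $n_i$, then $\kappa=n$ and~\eqref{eq:rate} is the centralized rate. The main difficulty is the dependence on the number of agents. Interference can be suppressed by making updates rare, but then only a few agents move in the time it takes a typical agent to be activated twice. Waiting until all agents have measured costs a factor $\log N$ when the blocks are small. Our method alternates between periods of measurement and periods of motion without waiting for everyone, and an agent learns what it may do from the value of the cost.

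For a single decision maker, Ye and Chang~\cite{ye} study linear dimension dependence for residual feedback, and Robert and Bianchin~\cite{robert} obtain $O(n\epsilon^{-2})$ with a one-point direct search. Xia and Yuan~\cite{xia} show that this order is necessary in high dimension; see~\cite{peng} for deterministic methods. The asynchronous and block methods in~\cite{lian,cai} take the evaluations of a finite difference around one base point, and the multi-agent methods in~\cite{tang,behmandpoor} exchange messages. Walrand~\cite{walrand} proves convergence of an asynchronous Kiefer--Wolfowitz scheme without communication, and Wang et al.~\cite{wang} treat asynchronous games. Two ideas behind our method have precedents elsewhere. Signalling through observed payoffs is used in multiplayer bandits~\cite{boursier}, and dividing a randomly scheduled computation into phases is the purpose of the phase clocks of population protocols~\cite{angluin}. Here, however, the signal passes through an unknown nonconvex function, on which any given agent may have no influence.

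Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} presents the method and proves~\eqref{eq:rate}. Section~\ref{sec:lower} gives the matching lower bound, and Section~\ref{sec:end} discusses limitations.

\section{PROBLEM FORMULATION AND PRELIMINARIES}\label{sec:model}

The agents seek a stationary point of $f:\mathbb R^n\to\mathbb R$. Agent $i$ owns the block $x^i\in\mathbb R^{n_i}$ of $x=(x^1,\dots,x^N)$, and $n=\sum_in_i$. Vectors in one block are padded with zeros, and $\nabla_if$ is the $i$th block of $\nabla f$.

\begin{as}\label{as:f}
The gradient of $f$ is $L_1$-Lipschitz, and $f(x_0)-\inf f\le\Delta$, where $L_1,\Delta>0$.
\end{as}

We use throughout the standard consequence
\begin{equation}\label{eq:smooth}
|f(x+s)-f(x)-\ip{\nabla f(x)}{s}|\le \tfrac12L_1\norm{s}^2 .
\end{equation}

\begin{df}[Asynchrony model of~\cite{shen}]\label{df:model}
At each time $k$, independently of the past, one agent is activated, and it is agent $i$ with probability $p_i>0$. That agent chooses a vector $s$ in its block and receives the exact value $q(s):=f(x_k+s)$. It may then \emph{move}, that is, add a vector in its block to $x_k$. It does not observe $k$, or the blocks, queries and activations of the other agents.
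\end{df}

We call $q(0)$ a \emph{reading}. The agents use private randomness only. They are initialized with $L_1$, $\Delta$, $n$, an accuracy $\epsilon>0$, a failure probability $\beta\in(0,1)$, and the value $f(x_0)$. The last item takes the place of the stored evaluation near $x_0$ that~\eqref{eq:res} needs for an agent's first update.

Let $K:=L_1\Delta/\epsilon^2$. Replacing $f$ by $y\mapsto L_1\epsilon^{-2}\big(f(x_0+\epsilon y/L_1)-f(x_0)\big)$, which each agent can do locally, we assume until Theorem~\ref{thm:main} that
\[
L_1=1,\qquad \epsilon=1,\qquad f(x_0)=0,\qquad f\ge-K .
\]
Fix the parameters
\begin{equation}\label{eq:par}
\eta=10^{-5},\quad \delta=\eta^2,\quad \rho=\eta^3\min\{1/n,\beta/K\},\quad \mu=\rho^2,\quad \sigma=\rho^3,\quad \tau=\rho^4 .
\end{equation}
In particular $n\rho\le\eta^3$, $\rho\le\eta\delta$ and $18n\tau\le\eta\rho$.

\begin{df}[Bands and windows]
For an integer $m\ge0$, the $m$th \emph{band} is $B_m=(-(m+1)\delta,-m\delta]$. The \emph{depth} of a value $y\in B_m$ is $d(y)=-m\delta-y\in[0,\delta)$. A \emph{window} is the set of values in one band whose depth lies in $[j\sigma,j\sigma+\tau]$, for an integer $j$ with $\rho\le j\sigma\le\delta/10$.
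\end{df}

Windows are thin, so a random value rarely falls in one.

\begin{lm}\label{lm:thin}
Let a random value have a density on an interval of length $\Lambda\ge\sigma$ inside one band, and let this density vary by a factor of at most $3$ on the interval. Then the value lies in a window with probability at most $6\rho$.
\end{lm}
\begin{proof}
The windows occupy length at most $\lceil\Lambda/\sigma\rceil\tau\le2\rho\Lambda$ of the interval, and the density is at most $3/\Lambda$.
\end{proof}

\section{ALGORITHM DESIGN AND ANALYSIS}\label{sec:alg}

Every agent runs Algorithm~\ref{alg:survey}, which calls Algorithm~\ref{alg:descend}. Each call to $q$ uses one activation, and a move is made in the same activation as the query just before it. One pass through the loop of Algorithm~\ref{alg:survey}, not counting Algorithm~\ref{alg:descend}, is a \emph{survey}. It takes at most $n_i+4\le5n_i$ activations. There are four kinds of moves: \emph{jumps}, \emph{pledges}, \emph{checked steps} and \emph{blind steps}.

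\begin{algorithm}[ht]
\caption{Main loop of agent $i$}\label{alg:survey}
\begin{algorithmic}[1]
\Loop
\State $v\gets q(0)$
\State $g\gets\sum_l\mu^{-1}\big(q(\mu e_l)-v\big)e_l$, over the $n_i$ coordinate vectors $e_l$ of block $i$
\If{$v$ lies in a window $J$}
  \If{$q(0)\in J$}
    \State $u\gets-g/\max\{1,\norm g^2\}$; move by $\tau u$ \Comment{pledge}
    \State run Algorithm~\ref{alg:descend} with $J$ and $u$
  \EndIf
\Else
  \State $\xi\gets100\,(d(v)+\rho)$
  \If{$\xi\le\min\{\delta/20,\ \eta\norm g^2\}$}
    \State $s\gets-\xi g/\norm g^2$; \ $\gamma\gets3\sigma/\xi$
    \State $y_1\gets q(s)$; \ $y_2\gets q((1+\gamma)s)$; \ $v'\gets q(0)$
    \If{$v'=v$, $|v-y_1-\xi|\le\xi/10$, $y_2<y_1$, and $[y_2,y_1]$ contains a window}
      \State let $J$ be the highest such window; draw $Q$ uniformly from $[1/4,1/2]$
      \State $\theta\gets(y_1-\min J-Q\tau)/(y_1-y_2)$; move by $(1+\gamma\theta)s$ \Comment{jump}
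    \EndIf
  \EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Descent along $u$ after a pledge in window $J$}\label{alg:descend}
\begin{algorithmic}[1]
\State $\lambda\gets\tau$; the agent is not yet \emph{released}
\Loop
\State toss a fair coin; draw $U$ uniformly from $[1,2]$
\If{the coin shows tails, the agent is released, and $\lambda<\eta$}
  \State $a\gets\eta\delta U$; \ $y\gets q(au)$
  \If{$y$ is in the band of $J$, $y$ is in no window, and $d(y)\le3\delta/4$}
    \State move by $au$; \ $\lambda\gets\lambda+a$ \Comment{checked step}
  \EndIf
\Else
  \State $y\gets q(0)$; if $y$ is not in the band of $J$, \textbf{return}
  \State if $y\notin J$, the agent becomes released
  \If{$d(y)\ge\delta/2$ and $\lambda<\eta$}
    \State $a\gets\eta U\min\{\delta,\sqrt{\delta-d(y)}/\norm u\}$, the minimum being $\delta$ if $u=0$
    \State move by $au$; \ $\lambda\gets\lambda+a$ \Comment{blind step}
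  \EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

For an agent $i$ that has pledged, write $g_i,u_i,\lambda_i$ for its variables and call $w_i:=\min\{1,\norm{g_i}^2\}$ its \emph{weight}. Then
\begin{equation}\label{eq:w}
-\ip{g_i}{u_i}=\norm{g_i}\norm{u_i}=w_i,\qquad \norm{u_i}^2\le w_i\le1,\qquad \lambda_i\le2\eta .
\end{equation}

The intended behavior is as follows. When the cost enters a new band, all old directions expire and the system comes to rest. One agent then jumps into a window, which tells the others that finite differences can be trusted. Each pledge lowers the cost by about $\tau w_i$, so the cost drops out of the window once the total pledged weight reaches about $Q$. This releases the pledged agents, and they descend to the next band. Checked steps keep the descent out of the windows. Blind steps cross into the next band, and their length is limited so that the next jump is possible unless the point is already stationary.

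An agent that was inactive for a long time may mistake the middle of a descent for the start of a band. It may then jump and open another window. This is harmless, because each jump multiplies the depth by a large factor, so the resulting gradient errors form a geometric series.

To prove this, let \emph{phase $m$} start at the first iterate $z$ with $f(z)\in B_m$ and end with the first move that takes the cost out of $B_m$. The points of the phase are $z$ and the results of all its moves, including the last. At such a point $x$ put $D(x):=-m\delta-f(x)$ and
\begin{equation}\label{eq:Phi}
\Phi:=D(z)+\rho+\sum_{\text{jumps}}\xi+\sum_i\lambda_iw_i .
\end{equation}
The sums run over the jumps made, and the agents that have pledged, so far in the phase. Thus $\Phi\ge\rho$, and $\Phi$ does not decrease during the phase.

\begin{lm}\label{lm:inv}
For every activation sequence and all random choices, each phase has the following properties.
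\begin{enumerate}
\item[(a)] Each agent pledges at most once. Checked and blind steps are made only by agents that pledged in this phase.
\item[(b)] At every point $x$ of the phase, $\Phi\le3\delta$ and
\[
\norm{x-z}^2\le9\eta\Phi\le\eta^2,\qquad \tfrac12\Phi\le D(x)+\rho\le\tfrac32\Phi .
\]
\item[(c)] Each jump has $\xi\ge50\Phi$, with $\Phi$ taken just before the jump. The cost visits each window $J\subset B_m$ during at most one interval of time. The first point $z_J$ of the visit is $z$ or the result of a jump, and all moves between points of the visit are pledges. If agent $i$ pledges in $J$, then
\begin{equation}\label{eq:est}
\norm{g_i-\nabla_if(z_J)}^2\le9n_i\tau .
\end{equation}
\item[(d)] The phase can end only with a blind step, which lands in $B_{m+1}$ at depth at most $4\eta\delta$.
\end{enumerate}
\end{lm}

\begin{proof}
We use induction over the moves. Assume the claims for all earlier phases and for the moves made so far in phase $m$. Consider the next move, made from a point $x$ with $f(x)\in B_m$.

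\emph{Pledges.} Suppose agent $i$ pledges in $J$. Both readings of its survey lie in $J$, so the survey took place within the single visit to $J$. Every iterate $x'$ during the survey therefore has the form $z_J+\tau\sum_{j\in S}u_j$ for a set $S$ of agents. Hence $\norm{x'-z_J}\le\tau\sqrt N$, and also $|f(x')-v|\le\tau$. By~\eqref{eq:smooth}, each coordinate of $g_i-\nabla_if(z_J)$ is at most $\tau/\mu+\mu/2+\tau\sqrt N\le3\sqrt\tau$ in absolute value. This gives~\eqref{eq:est}. The agent then stays in Algorithm~\ref{alg:descend} for the rest of the phase, so it does not pledge again.

\emph{Checked and blind steps.} Let agent $i$ have pledged in a window $J$ in phase $m-j$, where $j\ge0$. By (b), $\norm{x-z_J}\le(j+2)\eta$. For $0\le a\le2\eta\delta$, \eqref{eq:est} then gives $\norm{\nabla_if(x+au_i)-g_i}\le(j+4)\eta$. With~\eqref{eq:w} we obtain
\begin{equation}\label{eq:effect}
|f(x+au_i)-f(x)|\le(2+j)a .
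\end{equation}
Let $j\ge1$. A reading makes the agent leave Algorithm~\ref{alg:descend}, so it cannot make a blind step. A checked step would have to raise the cost by at least $(j-3/4)\delta>2(2+j)\eta\delta$, contrary to~\eqref{eq:effect}. This proves (a).

\emph{Jumps.} Suppose the move is a jump. Since $v=v'=f(x)$, its survey began in this phase, and $\xi=100(D(x)+\rho)\ge50\Phi$ by (b). We have $y_1=f(x'+s)$ for a point $x'$ of the phase that is no later than $x$. Both $D(x)$ and $D(x')$ lie in $[0,\frac32\Phi]$, so $|f(x')-v|\le0.03\,\xi$. Moreover $\norm s^2=\xi^2/\norm g^2\le\eta\xi$ and $\norm{x'-z}\le\frac12\sqrt{\eta\xi}$. Thus
\[
|y_1-f(x')-\ip{\nabla f(z)}{s}|\le\norm{x'-z}\norm s+\tfrac12\norm s^2\le\eta\xi .
\]
The test on $y_1$ now gives $|\ip{\nabla f(z)}{s}+\xi|\le(0.13+\eta)\xi$. As $\theta\in[0,1]$ and $\gamma\le\eta$, the displacement $\bar s=(1+\gamma\theta)s$ satisfies
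\begin{equation}\label{eq:jump}
|\ip{\nabla f(z)}{\bar s}+\xi|\le\xi/5,\qquad \norm{\bar s}\le1.1\sqrt{\eta\xi}.
\end{equation}
No accuracy of $g$ was used here.

\emph{Proof of (b).} Let $x^+$ be the new point and $\Phi^+$ the new value of~\eqref{eq:Phi}. Before the move $\Phi\le2(\delta+\rho)$, and a move adds at most $\delta/20$, so $\Phi^+\le3\delta$. By (a),
\[
x^+-z=\sum_{\text{jumps}}\bar s+\sum_i\lambda_iu_i .
\]
Successive values of $\xi$ grow by a factor of at least $50$, so the first sum has norm at most $1.1(1-50^{-1/2})^{-1}\sqrt{\eta\Phi^+}\le1.3\sqrt{\eta\Phi^+}$. The $u_i$ are orthogonal, and~\eqref{eq:w} gives $\sum_i\lambda_i^2\norm{u_i}^2\le2\eta\Phi^+$. Hence $\norm{x^+-z}^2\le9\eta\Phi^+\le27\eta^3\le\eta^2$.

Group the pledged agents by window, and let $\Phi_J$ be the value of $\Phi$ when $z_J$ was reached. By (c), successive $\Phi_J$ grow by a factor of at least $50$. Using~\eqref{eq:est}, and (b) at the points $z_J$,
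\[
\sum_i\norm{g_i-\nabla_if(z)}^2\le18n\tau+2\sum_J\norm{z_J-z}^2\le\eta\rho+18\eta\sum_J\Phi_J\le20\eta\Phi^+ .
\]
By~\eqref{eq:w} and the Cauchy--Schwarz inequality,
\[
\Big|\sum_i\lambda_i\big(\ip{\nabla f(z)}{u_i}+w_i\big)\Big|\le\sqrt{2\eta\Phi^+}\sqrt{20\eta\Phi^+}\le7\eta\Phi^+ .
\]
Combining this with~\eqref{eq:jump}, and with~\eqref{eq:smooth} at $z$, gives $|D(x^+)+\rho-\Phi^+|\le(\frac15+12\eta)\Phi^+\le\frac12\Phi^+$.

\emph{The rest of (c) and (d).} We check where each kind of move can land.
\begin{itemize}
\item A jump starts outside the windows and has $51\Phi\le\Phi^+\le\delta/19$. By (b) it stays in $B_m$. Also $D(x^+)+\rho\ge25\Phi$, while all earlier points of the phase have $D+\rho\le\frac32\Phi$. The difference exceeds $\tau$, so the jump cannot land in a window visited before.
\item A pledge starts in a window and changes the cost by at most $2\tau$, by~\eqref{eq:effect}. It stays in $B_m$ and cannot reach another window.
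\item A checked step lands in $B_m$ outside the windows, by its acceptance test.
\item A blind step starts at depth at least $\delta/2$ and changes the cost by at most $4\eta\delta$, by~\eqref{eq:effect}. It lands below all windows of $B_m$. If it leaves $B_m$, it lands in $B_{m+1}$ at depth at most $4\eta\delta$.
\end{itemize}
This completes the induction.
\end{proof}

Lemma~\ref{lm:inv} shows that $f(x_k)\le0$ for all $k$ and that the phases follow one another in order. Phase $m$ can end only if $m+1\le K/\delta$. Call a phase \emph{regular} if its initial value $f(z)$ is in no window. Phase $0$ starts at depth $0$ and is regular. The next lemma describes how the later phases start.

\begin{lm}\label{lm:cross}
If a blind step of agent $i$ starts a new phase at a point $z$ whose value has depth $r$, then $\norm{\nabla_if(z)}^2\ge r/(16\eta^2)$. With probability at least $1-\beta/2$, all phases are regular.
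\end{lm}

\begin{proof}
Consider a blind step from $x$, and let $h=\delta-d(f(x))>0$. The step is $Ub$, where $b$ does not depend on $U$ and $\norm b\le\eta\sqrt h$. Put $\varphi(t)=f(x)-f(x+tb)$. The phase ends exactly when $\varphi(U)\ge h$, and then $\varphi(U)=h+r$. In that case~\eqref{eq:smooth} at $z$ gives
\[
h+r\le2\eta\sqrt h\,\norm{\nabla_if(z)}+2\eta^2h .
\]
Hence $\norm{\nabla_if(z)}\ge\sqrt{h+r}/(4\eta)$, which is the first claim.

For the second claim, condition on the past and on the decision to make this blind step, so that $U$ is still uniform. A window of the next band can be reached only if $\varphi(t_*)\ge h+\rho$ for some $t_*\in[1,2]$, so assume this. By the mean value theorem, $\varphi'$ takes the value $c=\varphi(t_*)/t_*\ge(h+\rho)/2$ on $[0,2]$. Since $\varphi'$ is $\eta^2h$-Lipschitz, $c/2\le\varphi'\le3c/2$ on $[0,2]$. So $\varphi([1,2])$ is an interval of length at least $\rho/4$, and it contains a point at least $h+\rho$. Its intersection with $[h,\infty)$ therefore has length at least $\rho/4\ge\sigma$. By Lemma~\ref{lm:thin}, given that the step ends the phase, it lands in a window with probability at most $6\rho$.

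A phase ends at most once. Summing over time steps, it is followed by an irregular phase with probability at most $6\rho$. Summing over phases gives at most $6\rho K/\delta\le\beta/2$.
\end{proof}

We next bound the duration of a regular phase. We divide it into four consecutive \emph{stages}.
\begin{enumerate}
\item Stage 1 ends with the first move. This is a jump, and we show that it lands in a window $J$.
\item Stage 2 ends when the cost leaves $J$. Let $G$ be the set of agents that pledged in $J$.
\item Stage 3 ends when agents in $G$ of total weight at least $1/10$ have been released, or when the phase ends.
\item Stage 4 is the remainder of the phase, possibly empty.
\end{enumerate}
Let $X$ be the number of time steps in a stage. Call the stage \emph{short} if, given the history at its start,
\begin{equation}\label{eq:short}
\Prob(t<X<\infty)\le A\,e^{-t/(A\kappa)}\qquad\text{for all }t\ge0,
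\end{equation}
where $A\ge1$ is an absolute constant. For Stage 2 we take the history just before $Q$ is drawn. Since $\kappa\ge1$, it suffices to check~\eqref{eq:short} for integers $t$.

Imagine that a fair coin is tossed at every time step, whether or not Algorithm~\ref{alg:descend} uses it. Agent $i$ is \emph{served} in a span of time if, within that span, it is activated once with heads and at least $10n_i$ more times afterwards. This is enough for it to leave a descent left over from an earlier phase, or to finish its current survey, and then to carry out a complete new survey. By Lemma~\ref{lm:prob} in the Appendix, a given agent is not served in $t$ steps with probability at most
\[
\psi(t):=e^{8-t/(4\kappa)} .
\]

\begin{lm}\label{lm:one}
Stage 1 is short. If it never ends, then almost surely $\norm{\nabla f(z)}\le1$. If it ends, the jump lands at a point $z_J$ with
\begin{equation}\label{eq:land}
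|f(z_J)-\min J-Q\tau|\le\rho\tau,\qquad \norm{z_J-(z+s)}\le\sqrt\tau,
\end{equation}
where $J$, $Q$ and $s$ are those of the jumping agent. In particular $f(z_J)\in J$.
\end{lm}

\begin{proof}
The iterate equals $z$ until the first move. That move is a jump, by regularity and Lemma~\ref{lm:inv}(a), and its survey lies within the stage. Let $r=D(z)\le4\eta\delta$. Every survey within the stage has $v=f(z)$ and $\xi=100(r+\rho)\le500\eta\delta\le\delta/20$. For agent $i$ it always produces the same vector $g$, and $\norm{g-\nabla_if(z)}\le\frac12\sqrt{n\tau}$. Say that agent $i$ \emph{qualifies} if $\eta\norm g^2\ge\xi$. Only such an agent can jump.

For a qualifying agent and $0\le a\le2$,
\[
|\ip{\nabla f(z+as)}{s}+\xi|\le\tfrac12\sqrt{n\tau}\,\norm s+2\norm s^2\le3\eta\xi .
\]
Hence $|v-y_1-\xi|\le\xi/10$ and $y_1-y_2\ge(1-3\eta)\gamma\xi\ge2\sigma$. The depths of $y_1$ and $y_2$ lie in $[\xi/2,2\xi]\subset[\rho,\delta/10]$, so $[y_2,y_1]$ contains a window. The agent therefore jumps unless another agent does so first. The linear interpolation $y_1-\theta(y_1-y_2)$ equals $\min J+Q\tau$. By smoothness it differs from $f(z_J)$ by at most
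\[
\gamma^2\norm s^2\le9\eta\sigma^2/\xi\le\sigma^2/\rho=\rho\tau .
\]
The same bound gives $\gamma\norm s\le\sqrt\tau$, and~\eqref{eq:land} follows.

If some agent qualifies, the stage is over once that agent is served, so $\Prob(X>t)\le\psi(t)$. If none qualifies, then $X=\infty$ and $\norm{\nabla_if(z)}^2\le2\xi/\eta+n\tau/2\le3\xi/\eta$ for every $i$. If we had $r\ge\rho$, the phase would not be phase $0$, and Lemma~\ref{lm:cross} would give $r/(16\eta^2)\le600r/\eta$. This is false for $\eta=10^{-5}$. So $r<\rho$ and $\norm{\nabla f(z)}^2\le600N\rho/\eta\le1$.
\end{proof}

The random threshold $Q$ is used in the next lemma. It makes it unlikely that the release depends on the last few agents to finish their surveys.

\begin{lm}\label{lm:two}
Stage 2 is short. If it ends, then $\sum_{i\in G}w_i\ge1/5$. If it never ends, then almost surely $\norm{\nabla f(x)}\le1$ at all its iterates.
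\end{lm}

\begin{proof}
No agent of this phase is released before the cost leaves $J$, so all moves of the stage are pledges. The point $z^\circ=z+s$ does not depend on $Q$. For a set $S$ of agents put
\[
W(S)=\sum_{i\in S}\min\{1,\norm{\nabla_if(z^\circ)}^2\},\qquad W=W(\{1,\dots,N\}).
\]
After the agents in $S$ have pledged, the iterate is $x=z_J+\tau\sum_{i\in S}u_i$. By~\eqref{eq:smooth}, \eqref{eq:w} and~\eqref{eq:est},
\[
\Big|\frac{f(z_J)-f(x)}{\tau}-\sum_{i\in S}w_i\Big|\le3\sqrt{Nn\tau}+\frac{N\tau}2\le4n\rho^2 .
\]
The map $g\mapsto\min\{1,\norm g^2\}$ is $2$-Lipschitz. So~\eqref{eq:est} and~\eqref{eq:land} give $|\sum_{i\in S}w_i-W(S)|\le2\sqrt N\cdot4\sqrt{n\tau}\le8n\rho^2$. Since $12n\rho^2\le\rho$, we obtain from~\eqref{eq:land} that
\begin{equation}\label{eq:height}
\Big|\frac{f(x)-\min J}{\tau}-\big(Q-W(S)\big)\Big|\le2\rho .
\end{equation}

As $Q+2\rho<1$, the cost can leave $J$ only downwards. When it does, $W(G)\ge Q-2\rho$, and so $\sum_{i\in G}w_i\ge\frac14-3\rho\ge\frac15$. If it never leaves, then almost surely every agent is served and pledges, so $W\le Q+2\rho<0.6$. No term of $W$ is then truncated, and $\norm{\nabla f(z^\circ)}^2=W<0.6$. All iterates of the stage are within $2\sqrt\tau$ of $z^\circ$, which proves the last claim.

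It remains to prove~\eqref{eq:short}. Let $S_t$ be the set of agents served in the first $t$ steps after the jump. It depends only on activations and coins, so it is independent of $Q$. Also $\E[W-W(S_t)]\le W\psi(t)$. Suppose $t<X<\infty$. Then all agents in $S_t$ have pledged by time $t$, and a further pledge is still to come. By~\eqref{eq:height},
\[
|S_t|<N\qquad\text{and}\qquad W(S_t)-2\rho\le Q\le W+2\rho .
\]
If $W\ge2$, this forces $W-W(S_t)\ge W/2$, which has probability at most $2\psi(t)$ by Markov's inequality. If $W<2$, we use that $Q$ has density $4$. The probability is then at most
\[
4\,\E[W-W(S_t)]+16\rho\,\Prob(|S_t|<N)\le(8+16\rho N)\psi(t)\le9\psi(t).\qedhere
\]
\end{proof}

\begin{lm}\label{lm:three}
Stages 3 and 4 are short and end almost surely.
\end{lm}

\begin{proof}
The cost never returns to $J$, so each agent in $G$ is released at its next activation in the phase. If Stage 3 lasts more than $t$ steps, agents carrying more than half the weight of $G$ have not been activated in those steps. Since $p_i\ge1/\kappa$, Markov's inequality bounds the probability of this by $2e^{-t/\kappa}$.

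Now fix any history in Stage 4, with current iterate $x$. Call $i\in G$ \emph{ready} if it is released and
\[
\lambda_i<\eta,\qquad w_i\ge\eta/N,\qquad \norm{\nabla_if(x)-g_i}\le\norm{g_i}/4 .
\]
The agents that fail the first condition have total weight at most $\Phi/\eta\le3\eta$. Those that fail the second have total weight at most $\eta$. Since $w_i\le\norm{g_i}^2$ and $\norm{x-z_J}\le2\eta$, those that fail the third have total weight at most
\[
16\sum_{i\in G}\norm{\nabla_if(x)-g_i}^2\le16\big(2\eta+3\sqrt{n\tau}\big)^2\le\eta .
\]
So the ready agents have total weight at least $1/20$. For a ready agent, \eqref{eq:w} gives
\begin{equation}\label{eq:slope}
\tfrac12w_i\le-\ip{\nabla f(x+au_i)}{u_i}\le\tfrac32w_i\qquad(0\le a\le2\eta\delta).
\end{equation}

We claim that if a ready agent $i$ is activated, then with probability at least $1/4$ either the phase ends or $\Phi$ grows by at least $\eta\delta w_i$.

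Suppose first that $D(x)<\delta/2$ and the coin shows tails. By~\eqref{eq:slope}, the queried value lies in $B_m$ at depth at most $3\delta/4$. It ranges over an interval of length at least $\eta\delta w_i/2\ge\eta^4/(2N)\ge\sigma$, with a density that varies by a factor of at most $3$. By Lemma~\ref{lm:thin}, the checked step is made with probability at least $1/2$, and it has $a\ge\eta\delta$.

Suppose next that $D(x)\ge\delta/2$ and the coin shows heads. The agent makes a blind step. Let $h=\delta-D(x)$. If $\delta\le\sqrt h/\norm{u_i}$, then again $a\ge\eta\delta$. Otherwise $\norm{u_i}>\sqrt h/\delta$ and $a\ge\eta\sqrt h/\norm{u_i}$. By~\eqref{eq:slope} and~\eqref{eq:w}, the cost then falls by at least
\[
\frac{aw_i}{2}\ge\frac{\eta\sqrt h\,\norm{u_i}}{2}>\frac{\eta h}{2\delta}\ge h,
\]
and the phase ends. This proves the claim.

Let $\Psi=\Phi/(3\delta)$ until the phase ends, and $\Psi=1$ afterwards. Before the end, $\Psi\le2(\delta+\rho)/(3\delta)\le3/4$. So $\Psi\in[0,1]$ never decreases, and ending the phase raises it by at least $1/4\ge\eta w_i/3$. By the claim, its expected increase at each time step of Stage 4 is at least
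\[
\sum_{i\text{ ready}}p_i\cdot\frac14\cdot\frac{\eta w_i}{3}\ge\frac{\eta}{240\kappa}.
\]
The expected remaining length of the stage is thus at most $240\kappa/\eta$, whatever the history. In each successive span of $\lceil480\kappa/\eta\rceil$ steps, the stage therefore ends with conditional probability at least $1/2$.
\end{proof}

We can now state the main result, in the original units.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:f} hold, let all agents run Algorithm~\ref{alg:survey} in the model of Definition~\ref{df:model}, and let $\kappa=\max_in_i/p_i$. There are absolute constants $C_1,C_2$ such that the following hold.
\begin{enumerate}
\item[(i)] Always $f(x_k)\le f(x_0)$. With probability at least $1-\beta$,
\[
\norm{\nabla f(x_k)}\le\epsilon\qquad\text{for all }k\ge T_0:=C_1\kappa\Big(\frac{L_1\Delta}{\epsilon^2}+\log\frac2\beta\Big).
\]
\item[(ii)] Given $T\ge1$, choose $\epsilon^2=2C_1\kappa L_1\Delta/T$ and $\beta=\min\{1/2,\kappa/T\}$. Then
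\[
\E\norm{\nabla f(x_k)}^2\le\frac{C_2\,\kappa L_1\Delta}{T}\qquad\text{for all }k\ge T .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) We work in normalized units. Lemma~\ref{lm:inv} gives $f(x_k)\le f(x_0)$ and shows that at most $M=\lfloor K/\delta\rfloor+1$ phases start. For $1\le j\le4M$, let $Y_j$ be the length of the $j$th stage of the run, provided that this stage is reached, all phases up to and including its own are regular, and the length is finite. Otherwise let $Y_j=0$.

The history at the start of a stage determines the lengths of all earlier stages. So Lemmas~\ref{lm:one}--\ref{lm:three} give $\Prob(Y_j>t\mid Y_1,\dots,Y_{j-1})\le Ae^{-t/(A\kappa)}$. By Lemma~\ref{lm:prob} in the Appendix, with probability at least $1-\beta/2$,
\[
\sum_jY_j\le2A^2\kappa\Big(4M\log2+\log\frac2\beta\Big)\le T_0
\]
for a suitable absolute $C_1$. By Lemma~\ref{lm:cross}, all phases are regular with probability at least $1-\beta/2$.

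Suppose both events occur. There are finitely many stages, so one of them never ends, and it starts at time $\sum_jY_j\le T_0$. By Lemma~\ref{lm:three}, it is almost surely a Stage 1 or a Stage 2. By Lemmas~\ref{lm:one} and~\ref{lm:two}, all iterates from then on have gradient norm at most $1$, which is $\epsilon$ in the original units.

(ii) Smoothness gives $\norm{\nabla f(x_k)}^2\le2L_1(f(x_k)-\inf f)\le2L_1\Delta$ for every $k$. Choose an absolute $C_3\ge2$ such that $C_1\log(2t)\le t/2$ for all $t\ge C_3$. If $T<C_3\kappa$, the bound $2L_1\Delta\le2C_3\kappa L_1\Delta/T$ suffices. Otherwise $T_0\le T$, and for $k\ge T$ part (i) gives
\[
\E\norm{\nabla f(x_k)}^2\le\epsilon^2+2\beta L_1\Delta=(2C_1+2)\frac{\kappa L_1\Delta}{T}.\qedhere
\]
\end{proof}

For blocks of size $\bar n$, part (ii) reads $O(\bar nL_1\Delta/(p_{\min}T))$, with $p_{\min}=\min_ip_i$. In part (i) the agents need no knowledge of the activation probabilities. They also need not agree on an output time, since the guarantee holds at all late times simultaneously.

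\begin{rmk}
Part (ii), applied with $\lceil T/2\rceil$, gives the rate $O(\kappa L_1\Delta/T)$ for a uniformly random iterate from the second half of a run. The output $\tilde x$ of~\cite{shen} is uniform over all $T$ iterates, and for this rule we prove less. If $f$ is $L_0$-Lipschitz, as assumed there, part (i) gives $\E\norm{\nabla f(\tilde x)}^2\le\epsilon^2+L_0^2\big(\beta+(T_0+1)/T\big)$. For $T>\kappa$ and fixed $L_0,L_1,\Delta$, the choice $\epsilon^2=\beta=\sqrt{\kappa/T}$ makes this $O(\sqrt{\kappa/T})$. For fixed probabilities this is $O(\bar n^{1/2}T^{-1/2})$, which still improves on $O(\bar n^3T^{-1/3})$.
\end{rmk}

\section{OPTIMALITY}\label{sec:lower}

We use the exact-value lower bound of Xia and Yuan~\cite[Theorem~2.3]{xia}, in the case $L_0^2\ge L_1\Delta$. With $K=L_1\Delta/\epsilon^2$, it provides absolute constants $c_0,C_0>0$ such that the following holds whenever $K\ge C_0$ and $d\ge C_0K\log(2+K)$. Suppose a randomized algorithm uses exact function values and returns, with probability at least $2/3$, a point of gradient norm at most $\epsilon$ for every $L_0$-Lipschitz, $L_1$-smooth function on $\mathbb R^d$ with initial gap at most $\Delta$. Then its worst-case expected number of evaluations is at least $c_0dK$.

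\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $I=\{i:n_i/p_i\ge\kappa/2\}$, and suppose that $K\ge C$ and $\sum_{i\in I}n_i\ge CK\log(2+K)$. Suppose an algorithm in the model of Definition~\ref{df:model} returns after $T$ steps a point $\hat x$ with $\Prob(\norm{\nabla f(\hat x)}\le\epsilon)\ge2/3$, for every $f$ satisfying Assumption~\ref{as:f}. Then
\[
T\ge c\,\kappa L_1\Delta/\epsilon^2 .
\]
This remains true if the agents know $f(x_0)$ and the time, share all their information, and are promised that $f$ is $\sqrt{L_1\Delta}$-Lipschitz.
\end{thm}

\begin{proof}
Let $d=\sum_{i\in I}n_i$ and $p=\sum_{i\in I}p_i$, so that $d/p\ge\kappa/2$. Given a function $F$ on $\mathbb R^d$ in the class above with $L_0^2=L_1\Delta$, define $f(x)=F((x^i)_{i\in I})$. A centralized algorithm can simulate the agents on $f$. It evaluates $F$ once at the start. At each activation of an agent in $I$, it evaluates $F$ at the query point and at the new iterate. Any other agent's query returns the current value, which is already known.

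The simulation uses at most $1+2pT$ evaluations in expectation, and the blocks of $\hat x$ in $I$ solve the problem for $F$. Hence $1+2pT\ge c_0dK$. For $C$ large enough we have $c_0dK\ge2$, and so $T\ge c_0dK/(4p)\ge c_0\kappa K/8$.
\end{proof}

In this range, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the complexity of the model as $\Theta(\kappa L_1\Delta/\epsilon^2)$. For equal blocks and uniform activation, $I$ contains all agents. The dimension condition then concerns only the total dimension $n$, so it also covers large teams of agents with scalar blocks.

\section{CONCLUSIONS}\label{sec:end}

With one exact value per activation, asynchronous agents can reach the last-iterate rate $O(\kappa L_1\Delta/T)$. In high dimension, messages and a common clock would improve the time to reach a stationary point by at most a constant factor.

The result concerns complexity. Its constants are very large, and we report no experiments. Unlike the method of~\cite{shen}, ours needs a bound on $L_1$, a bound on $\Delta$ and the common initial value. It also relies on noiseless feedback, because it responds to changes in the cost that are polynomially small in $1/n$ and $\beta/K$. We make no claim about noisy values, or about optimality below the dimension threshold of Theorem~\ref{thm:lower}.

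\section*{APPENDIX}

\begin{lm}\label{lm:prob}
(i) For an integer $t\ge0$, agent $i$ is not served in the next $t$ steps with probability at most $e^{8-t/(4\kappa)}$.

(ii) Let $A\ge1$, and let $Y_1,\dots,Y_R\ge0$ satisfy $\Prob(Y_j>t\mid Y_1,\dots,Y_{j-1})\le Ae^{-t/(A\kappa)}$ for all $t\ge0$. Then $\Prob(\sum_jY_j>t)\le2^Re^{-t/(2A^2\kappa)}$.
\end{lm}

\begin{proof}
(i) Recall that $p_i\ge n_i/\kappa$. The probability of no activation with heads in the first $\lfloor t/2\rfloor$ steps is $(1-p_i/2)^{\lfloor t/2\rfloor}\le e^{1-t/(4\kappa)}$. Let $Z$ count the activations of $i$ in the other $\lceil t/2\rceil$ steps. Then
\[
\Prob(Z<10n_i)\le2^{10n_i}\,\E\,2^{-Z}=2^{10n_i}(1-p_i/2)^{\lceil t/2\rceil}\le e^{n_i(7-t/(4\kappa))}.
\]
This probability is at most $e^{7-t/(4\kappa)}$: for $t\ge28\kappa$ because $n_i\ge1$, and otherwise because that bound exceeds $1$. Adding the two bounds proves (i).

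(ii) Let $\nu=1/(2A^2\kappa)$. Given $Y_1,\dots,Y_{j-1}$,
\[
\E\,e^{\nu Y_j}\le1+\nu\int_0^\infty e^{\nu t}Ae^{-t/(A\kappa)}\,dt\le1+2\nu A^2\kappa=2 .
\]
Hence $\E\exp(\nu\sum_jY_j)\le2^R$, and Markov's inequality gives the claim.
\end{proof}

\end{document}
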